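# Robust CUR Decomposition: A Short Proof of the Recovery Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the recovery theorem of Cai, Hamm, Huang, and Needell for Robust CUR decompositions of $D=L+S$, where $L$ has low rank and $S$ is sparse. The original argument imports a perturbation theorem for CUR decompositions and the convergence theorem for the Robust PCA solver AltProj. We replace the first by a change of basis and prove the second from a three-term matrix identity. Beyond elementary linear algebra, only the matrix Chernoff inequality is quoted. The constants in the guarantee are explicit, and the admissible fraction of outliers no longer depends on the condition number of $L$. We also correct two misprints in the original hypotheses and show that both corrections are necessary.

## 1. Introduction

Robust PCA (RPCA) is the problem of recovering a low-rank matrix $L\in\mathbb R^{m\times n}$ from $D=L+S$, where $S$ has few nonzero entries but these may be arbitrarily large. For a large matrix, one would like to do this while reading only a few rows and columns.

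The Robust CUR method of Cai, Hamm, Huang, and Needell [1] draws row indices $I$ and column indices $J$ at random. It runs an RPCA solver on $D(:,J)$ and $D(I,:)$, obtains low-rank outputs $\widehat C$ and $\widehat R$, and returns
$$\widehat L=\widehat C\,\widehat C(I,:)^\dagger\,\widehat R .$$
Their main result [1, Theorem 3.10] says that, with AltProj [8] as the solver, $\|L-\widehat L\|_2\le\varepsilon\sigma_{\min}(L)$ with high probability. Our aim is to prove this with as little machinery as possible.

### 1.1. Main Ideas

The first idea is to avoid comparing two pseudoinverses. The solver returns a matrix $\widehat C$ of rank at most $r=\operatorname{rank}(L)$. Take the linear combinations that turn the columns of $L(:,J)$ into the left singular vectors $W$ of $L$, and apply them to $\widehat C$. This gives $r$ vectors $\widehat W$ close to $W$, which must span the range of $\widehat C$ by counting dimensions. Then $\widehat C\,\widehat C(I,:)^\dagger=\widehat W\,\widehat W(I,:)^\dagger$, and the error bound follows from the triangle inequality.

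The second idea concerns AltProj, whose analysis needs an entrywise bound on the truncated SVD of a sparsely perturbed matrix. The singular vector equations bound the incoherence $u$ of the perturbed singular vectors in terms of itself, as $u\le1+(u+1)/3$. Hence $u\le 2$. The error is then a sum of three products, each of which is bounded by Cauchy–Schwarz.

### 1.2. Main Contributions

1. We prove the required CUR estimate in one paragraph (Lemma 3.4). In [1] it is taken from the perturbation theory of [5], which rests on perturbation bounds for pseudoinverses. Applying that theory also needs a separate estimate of $\|L(I,J)^\dagger\|_2$. We use none of these.
2. We give a short proof of the convergence of AltProj (Proposition 3.3), which [1] quotes from [8]. The proof in [8] reduces to symmetric matrices and expands eigenvectors in infinite series. Ours needs neither step.
3. The resulting theorem is stronger. The factor $\kappa(L)^2$ disappears from the sparsity condition, the failure probability is smaller, and there is no auxiliary parameter $\delta$.

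A reader who takes the convergence of AltProj for granted, as [1] does, needs only Section 4 and Appendix A.2.

### 1.3. Prior Art

The overall plan, which is to sample, solve two subproblems, and combine, is that of [1]. Mackey, Talwalkar, and Jordan [7] analyzed the same scheme earlier with convex solvers. Their Lemma 4 already shows that uniform sampling preserves incoherence with no loss in the condition number, and we reprove this fact in Section 4.1. Our use of the matrix Chernoff inequality is that of Tropp [11].

Viewing $C\,C(I,:)^\dagger$ as an oblique projection determined by the range of $C$ is standard; see Sorensen and Embree [10] and Park and Nakatsukasa [9]. Perturbation bounds for CUR decompositions are due to Hamm and Huang [5], and Huang [6] recently refined them by differentiating the truncated pseudoinverse. Those results allow noisy factors of any rank. Our shortcut is available because $\operatorname{rank}(\widehat C)\le r$.

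The induction over the stages of AltProj follows Netrapalli et al. [8]. What we change is the proof of its key entrywise estimate. Ge, Jin, and Zheng [4, Appendix B.3] showed that a truncated SVD stays incoherent under a sparse perturbation, with a dependence on the condition number, and our bound on $u$ is in the same spirit. Related row-norm methods appear in [2, 3].

## 2. Preliminaries and Layout

Throughout, $m,n\ge2$, and $L=W\Sigma V^T$ is a compact SVD of a matrix of rank $r\ge 1$. For a matrix $A$ of rank $r$, put $\kappa(A)=\sigma_1(A)/\sigma_r(A)$ and $\sigma_i(A)=0$ for $i>r$. We write $\|A\|_\infty=\max_{i,j}|A_{ij}|$ and $A_I=A(I,:)$, and we set $C=L(:,J)$ and $R=L(I,:)$.

The operator $\mathcal D_k$ is the rank-$k$ truncated SVD. The operator $\mathcal T_\zeta$ replaces entries of modulus less than $\zeta$ by zero. We use Weyl's inequality, $|\sigma_i(A+E)-\sigma_i(A)|\le\|E\|_2$, freely.

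**Definition 2.1.** The matrix $L$ is $\{\mu_1,\mu_2\}$-*incoherent* if
$$\max_i\|W^Te_i\|_2\le\sqrt{\frac{\mu_1r}{m}},\qquad \max_j\|V^Te_j\|_2\le\sqrt{\frac{\mu_2r}{n}}.\tag{A1}$$
We put $\mu=\max\{\mu_1,\mu_2\}$, and abbreviate $\{\nu,\nu\}$-incoherent to $\nu$-*incoherent*.

The row norms in (A1) are the same for all orthonormal bases of the column and row spaces of $L$.

**Definition 2.2.** For $\alpha>0$, a matrix $S\in\mathbb R^{m\times n}$ is $\alpha$-*sparse* if
$$\max_i\|S^Te_i\|_0\le\alpha n,\qquad\max_j\|Se_j\|_0\le\alpha m,\tag{A2}$$
where $\|\cdot\|_0$ counts nonzero entries.

We quote one theorem.

**Theorem 2.3** (Matrix Chernoff [11, Theorem 2.2]). *Let $X_1,\dots,X_n$ be positive semidefinite $r\times r$ matrices with $\|X_j\|_2\le B$. Let $J$ be a uniformly random $\ell$-element subset of $[n]=\{1,\dots,n\}$, and put $\lambda=\frac{\ell}{n}\lambda_{\min}(\sum_{j=1}^nX_j)$. For $\delta\in[0,1)$,*
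$$\mathbb P\Big(\lambda_{\min}\Big(\sum_{j\in J}X_j\Big)\le(1-\delta)\lambda\Big)\le r\left(\frac{e^{-\delta}}{(1-\delta)^{1-\delta}}\right)^{\lambda/B}.$$

### 2.1. Organization

Section 3 states the results and compares them with [1]. Section 4 proves the sampling lemma. Appendix A analyzes AltProj and the CUR step, and then proves the main theorem. Appendix B gives the examples that justify the two corrections.

## 3. Main Results

### 3.1. What Uniform Sampling Preserves

Let $I\subseteq[m]$ and $J\subseteq[n]$ be drawn uniformly without replacement, with
$$|I|\ge8\max\Big\{\mu_1r\log m,\ \frac{\log n}{\alpha}\Big\},\qquad |J|\ge8\max\Big\{\mu_2r\log n,\ \frac{\log m}{\alpha}\Big\}.\tag{3.1}$$
Put $a=2\sqrt{m/|I|}$ and $b=2\sqrt{n/|J|}$. Randomness enters only through the next lemma.

**Lemma 3.1.** *Assume (A1), (A2), and (3.1). With probability at least $1-2m^{-2}-2n^{-2}$, all of the following hold:*

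1. *$\sigma_r(W_I)\ge1/a$ and $\sigma_r(V_J)\ge1/b$;*
2. *$C$ and $R$ have rank $r$ and are $4\mu$-incoherent, with $\kappa(C)\le b\,\kappa(L)$ and $\kappa(R)\le a\,\kappa(L)$;*
3. *$S(:,J)$ and $S(I,:)$ are $2\alpha$-sparse.*

### 3.2. Robust CUR Decomposition

We recall the method and its subroutine.

> **Algorithm 1** (Robust CUR [1]).
> 1. Draw $I$ and $J$ uniformly.
> 2. Compute $\widehat C=\mathrm{AltProj}(D(:,J))$ and $\widehat R=\mathrm{AltProj}(D(I,:))$.
> 3. Return $\widehat L=\widehat C(\widehat C_I)^\dagger\widehat R$ in factored form.

> **Algorithm 2** (AltProj [8], with input $X$ and parameters $r,\beta,\zeta_0,T$).
> 1. Set $\widehat S=\mathcal T_{\zeta_0}(X)$.
> 2. For $k=1,\dots,r$, and within each $k$ for $t=0,\dots,T$, set
> $$M=X-\widehat S,\quad \zeta=\beta\big(\sigma_{k+1}(M)+2^{-t}\sigma_k(M)\big),\quad\widehat A=\mathcal D_k(M),\quad\widehat S=\mathcal T_\zeta(X-\widehat A).$$
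> 3. Return $\widehat A$.

Since the rank is known, we run all $r$ stages and omit the early exit that [8] provides for negligible singular values. The analysis in [1] assumes properly chosen parameters, which we now specify. When the low-rank part of $X$ is a $\nu$-incoherent matrix $A\in\mathbb R^{p\times q}$, we take
$$\gamma=\frac{\nu r}{\sqrt{pq}},\qquad\beta=4\gamma,\qquad\gamma\sigma_1(A)<\zeta_0\le7\gamma\sigma_1(A).\tag{3.2}$$
This $\beta$ is the one in [8]. The pseudocode there starts from $\beta\sigma_1(X)$, which outliers can make arbitrarily large, so we scale $\zeta_0$ by $\sigma_1(A)$ as in [1, Theorem D.1]. Remark A.2 computes such a $\zeta_0$ from $X$.

**Theorem 3.2.** *Let $L$ have rank $r$ and satisfy (A1), and let $S$ satisfy (A2) with $\alpha\le1/(2048\mu r)$. Let $\varepsilon\in(0,1)$. Run Algorithm 1 with sample sizes (3.1), with parameters (3.2) for $\nu=4\mu$, and with*
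$$T=\left\lceil\log_2\left(\sqrt{\frac{mn}{|I||J|}}\;\frac{4\kappa(L)}{\varepsilon}\right)\right\rceil,$$
*so that each call to AltProj makes $r(T+1)$ iterations. Then, with probability at least $1-2m^{-2}-2n^{-2}$,*
$$\frac{\|L-\widehat L\|_2}{\|L\|_2}\le\varepsilon\,\kappa(L)^{-1}.$$
*The total complexity is $\mathcal O\big(r^2(m|J|+n|I|)\,T\big)$.*

As in [1, 8], a rank-$k$ truncated SVD of a $p\times q$ matrix is counted as $\mathcal O(kpq)$ operations.

The theorem follows from Lemma 3.1 and two deterministic statements.

**Proposition 3.3.** *Let $A\in\mathbb R^{p\times q}$ have rank $r$ and be $\nu$-incoherent, and let $X-A$ be $s$-sparse with $s\le1/(256\nu r)$. If (3.2) holds and $2^T\ge\kappa(A)$, then Algorithm 2 returns a matrix $\widehat A$ of rank at most $r$ with*
$$\|\widehat A-A\|_2\le2^{-T}\sigma_r(A)/8 .$$

**Lemma 3.4.** *Let $a,b\ge1$ satisfy $\sigma_r(W_I)\ge1/a$ and $\sigma_r(V_J)\ge1/b$. Suppose that $\operatorname{rank}(\widehat C)\le r$ and*
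$$\max\{\|\widehat C-C\|_2,\ \|\widehat R-R\|_2\}\le\eta\le\frac{\sigma_r(L)}{2ab}.$$
*Then $\|L-\widehat C(\widehat C_I)^\dagger\widehat R\|_2\le7ab\,\eta$.*

### 3.3. Comparison with the Original Statement

As printed, [1, Theorem 3.10] fixes $\delta\in(0,1)$ and assumes
$$\alpha=\mathcal O\Big(\frac{1-\delta}{\kappa(L)^2\mu}\Big),\quad |I|\ge c_1\max\Big\{\mu_1r\log m,\frac{\log m}\alpha\Big\},\quad|J|\ge c_2\max\Big\{\mu_2r\log n,\frac{\log n}\alpha\Big\}.$$
Two corrections are needed, and both restore what the proof in [1] actually uses.

1. The bound on $\alpha$ needs a factor $1/r$, as in [1, Theorem B.1].
2. The terms $\log(m)/\alpha$ and $\log(n)/\alpha$ must be exchanged, as in [1, Proposition 4.5]. That proposition also requires the unspecified constants $c_1,c_2$ to be at least $8$.

The first correction affects only constants when $r$ is bounded, and the second affects only constants when $\log m$ and $\log n$ are comparable. In general, the statement is false if either one is omitted (Appendix B).

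Theorem 3.2 implies the corrected statement for every $\delta\in(0,1)$:

- Our condition on $\alpha$ is weaker, because $(1-\delta)/\kappa(L)^2\le1$.
- The error bound is the same.
- Our iteration count is within the stated $\mathcal O\big(r\log\big(\sqrt{mn/(|I||J|)}\,\kappa(L)/((1-\delta)\varepsilon)\big)\big)$.
- Our failure probability is at most $1/m+1/n$. The one in [1] is this quantity plus two positive terms.
- The complexity in [1] refers to samples of sizes $|I|=\mathcal O(r\log m)$ and $|J|=\mathcal O(r\log n)$. For these, our bound becomes the stated $\mathcal O((mr^3\log n+nr^3\log m)\,T)$.

## 4. Passing Properties to Submatrices

We prove the assertions of Lemma 3.1 about $J$, with failure probability at most $n^{-2}+m^{-2}$. Transposing gives those about $I$, and a union bound then proves the lemma.

### 4.1. Incoherence and Condition Number

The matrices $X_j=V^Te_je_j^TV$ sum to the identity and have norm at most $\mu_2r/n$. Their sum over $J$ is $V_J^TV_J$. Apply Theorem 2.3 with $\delta=3/4$. Since $\sqrt2\,e^{-3/4}\le e^{-3/8}$, condition (3.1) gives
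$$\mathbb P\big(\sigma_r(V_J)\le1/b\big)\le r\exp\Big(-\frac{3|J|}{8\mu_2r}\Big)\le rn^{-3}\le n^{-2}.$$

Suppose that $\sigma_r(V_J)\ge1/b$. Then $C=W\Sigma V_J^T$ has rank $r$, with $\sigma_r(C)\ge\sigma_r(L)/b$ and $\sigma_1(C)\le\sigma_1(L)$. Hence $\kappa(C)\le b\,\kappa(L)$.

The column and row spaces of $C$ have orthonormal bases $W$ and $V_J(V_J^TV_J)^{-1/2}$. Each row of the latter has norm at most $b\sqrt{\mu_2r/n}=\sqrt{4\mu_2r/|J|}$. So $C$ is $4\mu$-incoherent.

### 4.2. Sparsity

The columns of $S(:,J)$ are columns of $S$, so only its rows need checking. Let $\Omega$ be the support of a row of $S$. A fixed set $F$ lies in $J$ with probability at most $(|J|/n)^{|F|}$. Therefore
$$\mathbb E\,2^{|\Omega\cap J|}=\sum_{F\subseteq\Omega}\mathbb P(F\subseteq J)\le\Big(1+\frac{|J|}n\Big)^{|\Omega|}\le e^{\alpha|J|}.$$
We finish as in the classical Chernoff bound. Markov's inequality, the estimate $e/4\le e^{-3/8}$, and (3.1) give
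$$\mathbb P\big(|\Omega\cap J|>2\alpha|J|\big)\le(e/4)^{\alpha|J|}\le m^{-3}.$$
Summing over the $m$ rows shows that $S(:,J)$ is $2\alpha$-sparse except with probability at most $m^{-2}$. This proves Lemma 3.1. ∎

## Appendix A. Error Analysis and Proof of Theorem 3.2

### A.1. RPCA

In this subsection only, $W\Sigma V^T$ denotes the compact SVD of the matrix $A$ in Proposition 3.3, and $\sigma_i=\sigma_i(A)$. For a matrix $Y$ with $d$ rows, define the norm
$$N(Y)=\sqrt{\frac d{\nu r}}\ \max_i\|Y^Te_i\|_2 .$$
Incoherence says that $N(W),N(V)\le1$. If $Y$ has $p$ rows and $Z$ has $q$ rows, then
$$N(YG)\le N(Y)\|G\|_2,\qquad\|YZ^T\|_\infty\le\gamma\,N(Y)N(Z).\tag{A.1}$$
The first inequality holds for any number of rows, and the second is Cauchy–Schwarz. In particular, $\|A\|_\infty\le\gamma\sigma_1$.

For an $s$-sparse $E\in\mathbb R^{p\times q}$, put $\rho=\rho(E)=s\sqrt{pq}\,\|E\|_\infty$. The absolute row sums of $E$ are at most $\rho\sqrt{q/p}$, and its absolute column sums are at most $\rho\sqrt{p/q}$. Hence
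$$\|E\|_2\le\rho,\qquad N(EZ)\le\rho N(Z),\qquad N(E^TY)\le\rho N(Y).\tag{A.2}$$
The first bound follows from $\|E\|_2^2\le\|E\|_{1\to1}\|E\|_{\infty\to\infty}$, and the other two from the triangle inequality.

**Lemma A.1.** *Let $1\le k\le r$, and let $E$ be $s$-sparse with $\rho\le\sigma_k/4$. Then $\Delta=\mathcal D_k(A+E)-A$ satisfies*
$$\|\Delta\|_2\le\sigma_{k+1}+2\rho,\qquad\|\Delta\|_\infty\le\gamma(\sigma_{k+1}+11\rho).$$

*Proof.* Let $\mathcal D_k(A+E)=\widehat W\Lambda\widehat V^T$ be the truncated SVD. Weyl's inequality gives
$$\|\Delta\|_2\le\sigma_{k+1}(A+E)+\|E\|_2\le\sigma_{k+1}+2\rho .$$
It also gives $\sigma_k(\Lambda)\ge3\sigma_k/4$, so $\rho\|\Lambda^{-1}\|_2\le1/3$.

Put $P=WW^T$ and $Q=VV^T$. Project the equations $\widehat W\Lambda=(A+E)\widehat V$ and $\widehat V\Lambda=(A+E)^T\widehat W$ so as to remove $A$:
$$Y:=(\mathrm{Id}-P)\widehat W\Lambda=(\mathrm{Id}-P)E\widehat V,\qquad Z:=(\mathrm{Id}-Q)\widehat V\Lambda=(\mathrm{Id}-Q)E^T\widehat W.$$
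Let $u=\max\{N(\widehat W),N(\widehat V)\}$. By (A.1) and (A.2),
$$N(Y)\le N(E\widehat V)+N(W)\|W^TE\widehat V\|_2\le\rho(u+1),$$
and likewise $N(Z)\le\rho(u+1)$. Now $\widehat W=P\widehat W+Y\Lambda^{-1}$ and $\widehat V=Q\widehat V+Z\Lambda^{-1}$, where $N(P\widehat W),N(Q\widehat V)\le1$ by (A.1). Thus $u\le1+(u+1)/3$. It follows that $u\le2$ and $N(Y),N(Z)\le3\rho$.

Finally,
$$\Delta=P\Delta Q+(\mathrm{Id}-P)\Delta+P\Delta(\mathrm{Id}-Q)=W(W^T\Delta V)V^T+Y\widehat V^T+(P\widehat W)Z^T.$$
Applying (A.1) to each term gives $\|\Delta\|_\infty\le\gamma(\|\Delta\|_2+6\rho+3\rho)$. ∎

*Proof of Proposition 3.3.* Write $E=X-A-\widehat S$, so that $M=A+E$ in Algorithm 2. Consider an update $\widehat S=\mathcal T_\zeta(X-\widehat A)$ for which, for some $g>0$,
$$\|\widehat A-A\|_\infty<\zeta\quad\text{and}\quad\|\widehat A-A\|_\infty+\zeta\le8\gamma g.\tag{A.3}$$
By the first inequality, $\widehat S$ vanishes wherever $X-A$ does, so the new $E$ is $s$-sparse. Thresholding moves each entry by at most $\zeta$, so the second inequality gives $\|E\|_\infty\le8\gamma g$. Hence the new $E$ satisfies
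$$\rho(E)\le8s\nu r\,g\le g/32.\tag{A.4}$$

Assign the level $g=\sigma_1$ to the initialization, and the level $g=\sigma_{k+1}+2^{-t}\sigma_k$ to iteration $(k,t)$. Each level is at least half of the preceding one. This is clear at the first iteration and within a stage. Between stages $k$ and $k+1$, it holds because $2^{-T}\sigma_k\le\sigma_r\le\sigma_{k+1}$.

We show by induction that every update satisfies (A.3) at its own level. The initialization does, with $\widehat A=0$, by (3.2) and $\|A\|_\infty\le\gamma\sigma_1$. On entering iteration $(k,t)$ with level $g$, the preceding update has left an $s$-sparse $E$ which, by (A.4), satisfies
$$\rho\le g/16\le\sigma_k/8 .$$
Lemma A.1 and Weyl's inequality now give
$$\|\widehat A-A\|_\infty\le\gamma(g+11\rho)\le2\gamma g,\qquad|\zeta-4\gamma g|\le8\gamma\rho\le\gamma g/2 .$$
These bounds imply (A.3), which completes the induction.

In the last iteration, $k=r$ and $g=2^{-T}\sigma_r$. So $\operatorname{rank}(\widehat A)\le r$, and Lemma A.1 gives $\|\widehat A-A\|_2\le2\rho\le2^{-T}\sigma_r/8$. ∎

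**Remark A.2.** The sorting step of [12] produces a valid $\zeta_0$ without knowledge of $\sigma_1(A)$. Mark the $\lfloor sq\rfloor$ entries of largest modulus in each row of $X$, and the $\lfloor sp\rfloor$ largest in each column. Obtain $X^\circ$ by zeroing the entries marked twice.

A surviving entry is no larger in modulus than some uncorrupted entry of its row or column, so $\|X^\circ\|_\infty\le\|A\|_\infty$. Thus $X^\circ-A$ is $2s$-sparse, with entries of modulus at most $2\gamma\sigma_1$. By (A.2), $\|X^\circ-A\|_2\le4s\nu r\sigma_1\le\sigma_1/64$. Hence $\zeta_0=\beta\sigma_1(X^\circ)$ satisfies (3.2).

### A.2. CUR

We return to the notation $L=W\Sigma V^T$.

*Proof of Lemma 3.4.* Let $H=(V_J^T)^\dagger$, so that $\|H\|_2\le b$ and $CH=W\Sigma$. Define
$$\widehat W=\widehat CH\Sigma^{-1},\qquad L'=\widehat W\Sigma V^T .$$
Since $(\widehat W-W)\Sigma=(\widehat C-C)H$, we have
$$\|L'-L\|_2\le b\eta,\qquad\|\widehat W-W\|_2\le\frac{b\eta}{\sigma_r(L)}\le\frac1{2a}.$$
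In particular, $\|\widehat W\|_2\le3/2$ and $\sigma_r(\widehat W_I)\ge1/(2a)$.

The $r$ columns of $\widehat W$ are therefore independent. They lie in the range of $\widehat C$, which has dimension at most $r$, so $\widehat C=\widehat WG$ for some $G$ of full row rank. As $\widehat W_I$ has full column rank, $(\widehat C_I)^\dagger=G^\dagger(\widehat W_I)^\dagger$. Hence
$$K:=\widehat C(\widehat C_I)^\dagger=\widehat W(\widehat W_I)^\dagger,\qquad\|K\|_2\le3a,\qquad KL'_I=L'.$$
Using $R=L_I$, we conclude that
$$\|K\widehat R-L\|_2\le\|K(\widehat R-L'_I)\|_2+\|L'-L\|_2\le3a(\eta+b\eta)+b\eta\le7ab\,\eta.\qquad∎$$

*Proof of Theorem 3.2.* Work on the event of Lemma 3.1. The choice of $T$ gives
$$2^T\ge ab\,\kappa(L)/\varepsilon\ge\max\{\kappa(C),\kappa(R)\}.$$
So Proposition 3.3 applies to $D(:,J)$ and $D(I,:)$, with $\nu=4\mu$ and $s=2\alpha\le1/(256\nu r)$. Since $\sigma_r(C),\sigma_r(R)\le\sigma_r(L)$, both outputs have rank at most $r$ and error at most $\eta=\varepsilon\sigma_r(L)/(8ab)$. Lemma 3.4 yields
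$$\|L-\widehat L\|_2\le\tfrac78\,\varepsilon\sigma_r(L)\le\varepsilon\,\kappa(L)^{-1}\|L\|_2 .$$

Each of the $r(T+1)$ iterations costs $\mathcal O(rm|J|)$ in the first call and $\mathcal O(rn|I|)$ in the second. The pseudoinverse of $\widehat C_I$, which has rank at most $r$, costs $\mathcal O(r|I||J|)$. Summing gives the stated complexity. ∎

## Appendix B. Necessity of the Two Corrections

These examples are not used in the proof. Fix $\delta$ and any positive values of the constants in the printed hypotheses of Section 3.3. In both examples $\mu=\kappa(L)=1$, and the failure probability claimed in [1] tends to zero as the dimensions grow.

**The factor $1/r$.** We adapt the block example in [8, Section 3]. Choose $r$ so large that $\alpha=1/r$ meets the printed bound. Let $m=n=rd$ with $d$ large, and take $I=J=[n]$. Let $L$ be block diagonal with $r$ all-ones blocks of size $d\times d$, and obtain $L'$ by negating one block.

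The matrix $L-L'$ is $\alpha$-sparse, so $L+0$ and $L'+(L-L')$ are both admissible decompositions of the same data. However,
$$\|L-L'\|_2=2d=2\sigma_r(L)=2\sigma_r(L').$$
For $\varepsilon<1$, no output meets the error bound for both.

**The logarithms.** Let $r=1$, let $1/\alpha$ be a large fixed integer, and let $m$ be a large multiple of it. Put $n=\binom m{\alpha m}$, and list the $\alpha m$-element subsets of $[m]$ as $\Omega_1,\dots,\Omega_n$. For $v\in\{\pm1\}^n$, let $L=\mathbf 1v^T$, and obtain $D$ by zeroing the entries $(i,j)$ with $i\in\Omega_j$. Then $S=D-L$ is $\alpha$-sparse.

The printed conditions allow $|I|=\mathcal O(\log m)$ and $|J|=\mathcal O(m)$. The number of sets $\Omega_j$ containing $I$ is $\binom{m-|I|}{\alpha m-|I|}$, which exceeds $|J|$ for large $m$. So for every $I$ and $J$ there is some $j\notin J$ with $I\subseteq\Omega_j$.

Changing the sign of $v_j$ leaves $D(I,:)$ and $D(:,J)$ unchanged, but moves $L$ by $2\sqrt m$ in spectral norm. If $\varepsilon<n^{-1/2}$, the permitted error $\varepsilon\sqrt{mn}$ is less than $\sqrt m$. Each sample therefore fails for at least half of the vectors $v$. By averaging, some fixed $v$ has failure probability at least $1/2$.
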